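# A DIRECT PROOF OF THE LAGRANGIAN NECESSARY CONDITIONS FOR THE CALM GENERALIZED BOLZA PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Euler–Lagrange inclusion, the transversality inclusion and the maximum condition for a $W^{1,1}$-local solution of the generalized Bolza problem. The assumptions are those of Jourani's theorem: the data are lower semicontinuous, the problem is calm, and the Lagrangian is epi-measurable and epi-Lipschitzian. The velocity sets may be nonconvex and unbounded. We penalize the gap between two copies of the state and smooth the norm in the penalty. Apart from elementary real analysis, the proof uses only Ekeland's principle and measurable selection. It uses no earlier necessary condition and no subdifferential calculus.

*2020 Mathematics Subject Classification.* 49K21, 49J52, 49J53.

*Key words and phrases.* Bolza problem, calmness, Euler–Lagrange inclusion, exact penalization.

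## 1. Introduction

The generalized Bolza problem (GBP) is to minimize

$$B(x):=\ell(x(a),x(b))+\int_a^b L(t,x(t),\dot x(t))\,dt$$

over the space $W^{1,1}$ of *arcs*, that is, of absolutely continuous maps $x:[a,b]\to\mathbf R^n$. Constraints on the endpoints and on the velocity are expressed by infinite values of $\ell$ and $L$.

For nonsmooth data, the classical conditions at a minimizer $z$ take the following form. One seeks an arc $p$ such that

$$\dot p(t)\in\operatorname{co}\{q:\ (q,p(t))\in\partial L(t,z(t),\dot z(t))\}\quad\text{a.e.},\tag{1.1}$$

$$(p(a),-p(b))\in\partial\ell(z(a),z(b)),\tag{1.2}$$

$$\langle p(t),\dot z(t)\rangle-L(t,z(t),\dot z(t))=\max_{v\in\mathbf R^n}\{\langle p(t),v\rangle-L(t,z(t),v)\}\quad\text{a.e.}\tag{1.3}$$

Here $\partial$ is the limiting subdifferential, taken with respect to $(x,v)$ in the case of $L$.

Clarke [2] studied calm problems with epi-Lipschitzian Lagrangians by means of his generalized gradient. Loewen and Rockafellar [14] obtained the sharper inclusion (1.1) for Lagrangians convex in the velocity. Nonconvex problems were treated by Mordukhovich [15] through discrete approximations, by Ioffe and Rockafellar [12] for finite Lagrangians, and by Ioffe [8] and Vinter and Zheng [18] for differential inclusions.

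Jourani [13, Theorem 3.4] established (1.1)–(1.3) at a $W^{1,1}$-local solution of a calm problem with lower semicontinuous data and an epi-measurable, epi-Lipschitzian Lagrangian. He passes to a differential inclusion in $\mathbf R^{2n+2}$, truncates the velocities and applies the theorem of [8]. He then removes the truncation, and reaches the general case by a further penalization. The main difficulty thus remains inside the quoted theorem.

The shortest complete routes known to us are those of Vinter and Zheng [18], [16, Chapter 7], of Clarke [4] (see also [5, Chapter 18]), and of Ioffe [9]; see [10], [11] for further developments of Ioffe's approach. These routes have two stages. The dynamic constraint is first replaced by a nonsmooth integral penalty, typically the distance from the velocity to the admissible set. A theorem on finite Lagrangians is then applied. That theorem needs a proof of its own, which rests on further approximations and on a smooth maximum principle or subdifferential calculus. Afterwards, subgradients of the penalty must be converted into normals to the original constraint. These works also cover problems that are not calm, but calmness removes neither stage.

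Our purpose is to prove Jourani's theorem, with its assumptions unchanged, in one stage. We keep the constraint $L(t,y,v)\le r$ exactly, let $y$ be an independent measurable function, and penalize only $|x-y|$, where $\dot x=v$. This penalty is exact. Since it is a norm, it can be smoothed with a gradient bounded by one. The smoothed gradient defines the adjoint arc and bounds it, and Ekeland's principle produces precisely the approximate normals that occur in the definition of $\partial$. There is no intermediate theorem on finite Lagrangians, no truncation or relaxation of velocities, and no sum rule or chain rule. One passage to the limit gives all three conditions.

The individual devices are known. Decoupling the state is an idea of Clarke [3]. Its use with quadratic penalties in [18], [16] and [4] is the closest earlier work. The epigraphical formulation and the reversal of time come from [2], the successive approximations in Proposition 3.4 are Filippov's [7], and needle variations at an approximate minimizer go back to Ekeland [6]. Smoothing a norm by a square root is standard. Our contribution is the way these devices are combined.

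The proof occupies Sections 3 and 4. Section 5, which is independent of it, shows by an example that the Hamiltonian inclusion cannot be added to the conclusions under the same assumptions.

## 2. Notations and preliminaries

We write $|\cdot|$ for every Euclidean norm and $\mathbf B$ for the closed unit ball. For an arc $x$ we put $\|x\|=|x(a)|+\int|\dot x|$, so that $\max|x|\le\|x\|$. Integrals without limits are taken over $[a,b]$. Measurability refers to the Lebesgue $\sigma$-field on $[a,b]$, and to its product with the Borel $\sigma$-field on $[a,b]\times\mathbf R^m$.

Let $S\subset\mathbf R^m$ be closed, $u\in S$ and $\eta\ge0$. The set $\hat N_\eta(S;u)$ of $\eta$-normals consists of the vectors $\zeta$ such that

$$\langle\zeta,u'-u\rangle\le\eta|u'-u|+o(|u'-u|)\qquad(u'\in S,\ u'\to u).$$

Let $f$ be lower semicontinuous (l.s.c.) and finite at $u$. By definition, $\zeta\in\partial f(u)$ if $(\zeta,-1)$ is a limit of vectors in $\hat N_{\eta_j}(\operatorname{epi}f;u_j)$, where $\eta_j\to0^+$ and $u_j\to(u,f(u))$ in $\operatorname{epi}f$. This is the definition used in [13].

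We quote two results.

**Theorem 2.1** (Ekeland [6]). *Let $J$ be a real l.s.c. function on a complete metric space $(X,d)$, and let $M,\eta>0$. If $J(\bar\xi)\le\inf J+M\eta^2$, then there is $\xi\in X$ with $d(\xi,\bar\xi)\le M\eta$ which minimizes $J+\eta\,d(\cdot,\xi)$ on $X$.*

**Theorem 2.2** (measurable selection [1, Theorems III.22 and III.23]). *If $\Gamma\subset[a,b]\times\mathbf R^m$ is measurable, then its projection $T$ on $[a,b]$ is measurable, and there is a measurable $u:T\to\mathbf R^m$ with $(t,u(t))\in\Gamma$ for almost all $t\in T$.*

## 3. Lagrangian conditions for the problem (GBP)

The standing assumption is the following.

**(H)** The functions $\ell$ and $L(t,\cdot,\cdot)$, $t\in[a,b]$, are l.s.c. from $\mathbf R^n\times\mathbf R^n$ to $\mathbf R\cup\{+\infty\}$.

As in [13], an undefined cost is given the value $+\infty$, and integrals may equal $-\infty$. Put

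$$E(t,y)=\{(v,r)\in\mathbf R^n\times\mathbf R:\ L(t,y,v)\le r\}.$$

**Definition 3.1** ([2]). $L$ is *epi-measurable* if the multivalued mapping $E(\cdot,y)$ is measurable for every $y$. It is *epi-Lipschitzian at $z$* if there is an integrable $k$ such that, for almost all $t$,

$$E(t,y)\subset E(t,y')+k(t)|y-y'|\mathbf B\tag{3.1}$$

whenever $y$ and $y'$ lie within a fixed positive distance of $z(t)$.

This is the set-valued form of [13, Definition 3.1], where the equivalence of the two forms is recorded.

**Definition 3.2** ([2], [13]). Let $B(z)$ be finite. We say that $z$ is a *local solution at which (GBP) is calm* if, for some $\varepsilon_0>0$, it minimizes $B$ on $\{\|x-z\|\le\varepsilon_0\}$ and one of the functions

$$\varphi^0(s)=\inf_{\|x-z\|\le\varepsilon_0}\Big\{\ell(x(a)+s,x(b))+\int L(t,x,\dot x)\Big\},$$

$$\varphi^1(s)=\inf_{\|x-z\|\le\varepsilon_0}\Big\{\ell(x(a),x(b)+s)+\int L(t,x,\dot x)\Big\}$$

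satisfies $\liminf_{s\to0}\,(\varphi^i(s)-\varphi^i(0))/|s|>-\infty$.

The use of one radius for both requirements is the convention of [13]. It gives $\varphi^i(0)=B(z)$.

**Theorem 3.3** ([13, Theorem 3.4]). *Assume (H). Let $z$ be a local solution in $W^{1,1}$ at which (GBP) is calm, and let $L$ be epi-measurable and epi-Lipschitzian at $z$. Then some arc $p$ satisfies (1.1), (1.2) and (1.3).*

If calmness holds with $i=1$, there are $\sigma\ge0$ and $\varepsilon>0$ such that

$$B(z)\le\ell(x(a),\beta)+\int L(t,x,\dot x)+\sigma|x(b)-\beta|\quad\text{if }\ \|x-z\|\le\varepsilon,\ \ |x(b)-\beta|\le\varepsilon.\tag{3.2}$$

If it holds with $i=0$, we pass to the data $L(a+b-t,x,-v)$, $\ell(\beta,\alpha)$ and $z(a+b-t)$. Reversing time changes the norm by a factor of at most two, so the new data satisfy (3.2). If $p$ satisfies (1.1)–(1.3) for them, then $-p(a+b-t)$ does so for the original data. We may therefore assume (3.2).

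We take $k\ge1$ and decrease $\varepsilon$ so that (3.1) holds within $2\varepsilon$ of $z(t)$. We discard a null set of times, so that (3.1) holds and $k(t)$ and $L(t,z(t),\dot z(t))$ are finite at all remaining $t$.

### Reformulation of the problem (GBP)

Let

$$G=\{(t,y,v,r):\ |y-z(t)|\le\varepsilon,\ L(t,y,v)\le r\}.$$

Its sections $G(t)$ are closed by (H). The set $G$ is also measurable. Indeed, $\operatorname{dist}(w,E(t,y))$ is measurable in $t$ and, by (3.1), continuous in $(y,w)$ for $|y-z(t)|<2\varepsilon$. Rounding $(y,w)$ to finer and finer grids shows that it is jointly measurable on $\{|y-z(t)|\le\varepsilon\}$, and $G$ is its zero set there.

A *process* is a pair $\xi=(e,\omega)$, where

$$e=(\alpha,\beta,\gamma)\in\operatorname{epi}\ell,\qquad \omega=(y,v,r)\ \text{ is measurable},\qquad \omega(t)\in G(t)\ \text{ a.e.}$$

The arc $z$ gives the process $\bar\xi$ with

$$\bar e=\big(z(a),z(b),\ell(z(a),z(b))\big),\qquad\bar\omega(t)=\big(z(t),\dot z(t),L(t,z(t),\dot z(t))\big).$$

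We set

$$d(\xi,\xi')=|e-e'|+\int k|\omega-\omega'|,$$

$$\kappa=\int k,\qquad C=\exp\kappa,\qquad K=(1+\sigma)C,\qquad\delta=\frac{\varepsilon}{2+C^2}.$$

Let $X$ be the set of processes with $d(\xi,\bar\xi)\le\delta$, functions equal a.e. being identified. Since $\operatorname{epi}\ell$ and the sets $G(t)$ are closed, $(X,d)$ is complete. Since $k\geq1$, the function $\omega$ is integrable for every $\xi\in X$. The *state* of $\xi$ is the arc

$$x(t)=\alpha+\int_a^t v.$$

The states of two processes satisfy $\|x-x'\|\le d(\xi,\xi')$. We do not require $y=x$ or $\beta=x(b)$. The next proposition shows that these two constraints can be penalized exactly.

**Proposition 3.4.** *Under the assumptions of Theorem 3.3 and the normalizations above, every $\xi\in X$ satisfies*

$$\gamma+\int r+K|x(b)-\beta|+K\int k|x-y|\ \ge\ B(z).$$

*Proof.* Put $D=\int k|x-y|$. Comparing $x$ and $y$ with $z$ gives $D\le(\kappa+1)\delta\le C\delta$.

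Start from $x_0=y$, $x_1=x$ and $w_1=(v,r)$, so that $w_1(t)\in E(t,x_0(t))$. By (3.1) and Theorem 2.2, choose successively measurable functions $w_{i+1}=(v_{i+1},r_{i+1})$ and arcs $x_{i+1}$ with

$$w_{i+1}(t)\in E(t,x_i(t)),\qquad|w_{i+1}-w_i|\le k|x_i-x_{i-1}|,\qquad x_{i+1}(t)=\alpha+\int_a^tv_{i+1}.$$

By induction on $i\ge1$,

$$|x_{i+1}(t)-x_i(t)|\le\int_a^t|w_{i+1}-w_i|\le\frac{D}{(i-1)!}\Big(\int_a^tk\Big)^{i-1}.$$

These bounds have sum at most $CD$. Hence $\|x_{i+1}-z\|\le\delta+CD\le\varepsilon-\delta$, and the construction can always be continued.

It follows that $w_i$ converges in $L^1$ and a.e. to some $\tilde w=(\tilde v,\tilde r)$ with $\int|\tilde w-w_1|\le CD$. The arcs $x_i$ converge uniformly to $\tilde x(t)=\alpha+\int_a^t\tilde v$, and

$$\|\tilde x-z\|\le\varepsilon-\delta,\qquad|\tilde x(b)-\beta|\le\varepsilon.$$

As $G(t)$ is closed, $L(t,\tilde x,\tilde v)\le\tilde r$ a.e. The left side is measurable because $G$ is, so its integral is defined in $[-\infty,\infty)$. Now (3.2) yields

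$$B(z)\le\gamma+\int\tilde r+\sigma|\tilde x(b)-\beta|\le\gamma+\int r+\sigma|x(b)-\beta|+(1+\sigma)CD.$$

Since $\sigma\le K$, this proves the proposition. $\square$

## 4. Proof of Theorem 3.3

We first obtain approximate conditions. Put $M=K(1+\kappa)$, fix $0<\eta<\delta/M$, and let

$$\theta(u)=\sqrt{|u|^2+\eta^4}\qquad(u\in\mathbf R^n).$$

This function is smooth and convex. It satisfies $|u|\le\theta(u)\le|u|+\eta^2$ and $|\nabla\theta|\le1$, and $\nabla\theta$ is Lipschitzian with constant $\eta^{-2}$. The functional

$$J(\xi)=\gamma+\int r+K\theta(x(b)-\beta)+K\int k\,\theta(x-y)$$

is continuous on $X$. We have $J\ge B(z)$ by Proposition 3.4, while $J(\bar\xi)=B(z)+M\eta^2$. Theorem 2.1 therefore gives $\xi=(e,\omega)\in X$ such that

$$d(\xi,\bar\xi)\le M\eta<\delta,\qquad J(\xi')-J(\xi)+\eta\,d(\xi',\xi)\ge0\quad\text{for all }\xi'\in X.\tag{4.1}$$

For this process, define an arc $p$ by

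$$\dot p(t)=Kk(t)\nabla\theta(x(t)-y(t)),\qquad p(b)=-K\nabla\theta(x(b)-\beta),\tag{4.2}$$

and put, for $u=(y',v',r')\in\mathbf R^{2n+1}$,

$$\Lambda(t,u)=r'-\langle p(t),v'\rangle+Kk(t)\,\theta(x(t)-y').$$

**Lemma 4.1.** *With these notations:*

i) $(p(a),-p(b),-1)\in\hat N_\eta(\operatorname{epi}\ell;e)$;

ii) *for almost every $t$,*

$$\Phi(t,u):=\Lambda(t,u)-\Lambda(t,\omega(t))+\eta k(t)|u-\omega(t)|\ge0\quad\text{for all }u\in G(t).$$

*Proof.* Let $\xi'\in X$ have state $x'$. Put $h=x'-x$ and $\rho=d(\xi',\xi)$, so that $\max|h|\le\rho$. Convexity of $\theta$ and the Lipschitz property of $\nabla\theta$ give, pointwise,

$$\theta(x'-y')-\theta(x-y')\le\langle\nabla\theta(x'-y'),h\rangle\le\langle\nabla\theta(x-y),h\rangle+\eta^{-2}\rho\,(\rho+|y'-y|).$$

Multiply by $Kk$ and integrate, using $\int k|y'-y|\le\rho$. We get

$$K\int k\,[\theta(x'-y')-\theta(x-y')]\le\int\langle\dot p,h\rangle+M\eta^{-2}\rho^2.$$

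In the same way,

$$K\theta(x'(b)-\beta')-K\theta(x(b)-\beta)\le\langle p(b),\beta'-\beta-h(b)\rangle+4K\eta^{-2}\rho^2.$$

Integration by parts gives

$$\int\langle\dot p,h\rangle-\langle p(b),h(b)\rangle=-\langle p(a),\alpha'-\alpha\rangle-\int\langle p,v'-v\rangle.$$

Inserting these three relations in (4.1), we obtain, with $c=(M+4K)\eta^{-2}$,

$$\big\langle(p(a),-p(b),-1),\,e'-e\big\rangle\le\eta|e'-e|+\int\Phi(t,\omega'(t))\,dt+c\,d(\xi',\xi)^2.\tag{4.3}$$

Taking $\omega'=\omega$ and $e'\in\operatorname{epi}\ell$ near $e$ proves i).

Suppose that ii) fails. Then, for some integer $m\geq1$, the measurable set

$$\{(t,u)\in G:\ \Phi(t,u)\le-1/m,\ \ k(t)|u-\omega(t)|\le m\}$$

has a projection $T$ of positive measure. Let $u(\cdot)$ be a selection given by Theorem 2.2. Take $e'=e$, and let $\omega'$ equal $u$ on a subset of $T$ of measure $\tau$ and equal $\omega$ elsewhere. Then $d(\xi',\xi)\le m\tau$, so $\xi'\in X$ for small $\tau$. By (4.3),

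$$0\le-\tau/m+c\,m^2\tau^2,$$

which is false for small $\tau>0$. $\square$

*Proof of Theorem 3.3.* Carry out this construction with $\eta_j=2^{-j}$ for all large $j$, and index the resulting objects by $j$. Since $\sum_jd(\xi_j,\bar\xi)<\infty$,

$$e_j\to\bar e,\qquad x_j\to z\ \text{ uniformly},\qquad\omega_j(t)\to\bar\omega(t)\ \text{ a.e.}$$

By (4.2), $|p_j(b)|\le K$ and $|\dot p_j|\le Kk$. By the Arzelà–Ascoli theorem, a subsequence of $(p_j)$, not relabeled, converges uniformly to some $p$. It satisfies $|p(t)-p(s)|\le K\int_s^tk$ for $s<t$, so it is an arc.

*The transversality inclusion.* Lemma 4.1 i) and the definition of $\partial\ell$ give (1.2).

*The maximum condition.* Fix $t$ such that $\omega_j(t)\to\bar\omega(t)$ and Lemma 4.1 ii) holds for every $j$. Almost every $t$ has these properties. If $L(t,z(t),v)$ is finite, then $u=(z(t),v,L(t,z(t),v))$ belongs to $G(t)$. As $\theta_j\ge0$, the lemma gives

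$$r_j(t)-\langle p_j(t),v_j(t)\rangle\le L(t,z(t),v)-\langle p_j(t),v\rangle+Kk(t)\big(|x_j(t)-z(t)|+\eta_j^2\big)+\eta_jk(t)|u-\omega_j(t)|.$$

Letting $j\to\infty$ gives (1.3).

*The Euler–Lagrange inclusion.* Fix $t$ as before. For large $j$ we have $|y_j(t)-z(t)|<\varepsilon$, so $G(t)$ coincides with $\operatorname{epi}L(t,\cdot,\cdot)$ near $\omega_j(t)$. By (4.2), the gradient of $\Lambda_j(t,\cdot)$ at $\omega_j(t)$ is $-(\dot p_j(t),p_j(t),-1)$. Expanding $\Lambda_j(t,\cdot)$ to first order in Lemma 4.1 ii), we find

$$(\dot p_j(t),p_j(t),-1)\in\hat N_{\eta_jk(t)}\big(\operatorname{epi}L(t,\cdot,\cdot);\omega_j(t)\big).$$

Let $Q(t)$ be the nonempty compact set of cluster points of the bounded sequence $(\dot p_j(t))$. By the definition of $\partial L$,

$$(q,p(t))\in\partial L(t,z(t),\dot z(t))\quad\text{for all }q\in Q(t).$$

It remains to show that $\dot p(t)\in\operatorname{co}Q(t)$ a.e. For $\zeta\in\mathbf Q^n$ and $s<s'$, Fatou's lemma and the bound $|\dot p_j|\le Kk$ give

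$$\int_s^{s'}\langle\zeta,\dot p\rangle=\lim_j\int_s^{s'}\langle\zeta,\dot p_j\rangle\le\int_s^{s'}\limsup_j\,\langle\zeta,\dot p_j\rangle.$$

Hence, for almost every $t$,

$$\langle\zeta,\dot p(t)\rangle\le\limsup_j\,\langle\zeta,\dot p_j(t)\rangle=\max_{q\in Q(t)}\langle\zeta,q\rangle$$

for all $\zeta\in\mathbf Q^n$. By continuity, the inequality between the outer terms holds for all $\zeta\in\mathbf R^n$. Since $\operatorname{co}Q(t)$ is compact and convex, it contains $\dot p(t)$. This proves (1.1). $\square$

## 5. Hamiltonian conditions for the problem (GBP)

Let $H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}$. Theorem 5.1 of [13] asserts that, under the assumptions of Theorem 3.3, some arc $p$ satisfies (1.2), (1.3) and

$$\dot p(t)\in\operatorname{co}\{q:\ (-q,\dot z(t))\in\partial H(t,z(t),p(t))\}\quad\text{a.e.}\tag{5.1}$$

We do not reprove that statement, because it fails for solutions that are local only in $W^{1,1}$. The failure of the Hamiltonian inclusion for such solutions of nonconvex differential inclusions is due to Vinter [17]. Here is an example in the present setting.

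**Example 5.1.** Take $[a,b]=[0,1]$, $n=2$, $\ell=0$ and

$$L(t,x,v)=\begin{cases}|x_1|&\text{if }v=(0,0),\\ x_1&\text{if }v=(0,\pm1),\\ +\infty&\text{otherwise.}\end{cases}$$

Then (H) holds, and $L$ is epi-measurable and epi-Lipschitzian with $k=1$. An arc of finite cost has constant first component $x_1$. If also $\|x\|\le1/2$, the set $\{\dot x\ne0\}$ has measure $\mu\le1/2$, and

$$B(x)=(1-\mu)|x_1|+\mu x_1\ge0.$$

Thus $z=0$ is a local solution, and the problem is calm there because $\ell=0$. However,

$$H(t,x,p)=\max\{-|x_1|,\ |p_2|-x_1\}=|p_2|-x_1.$$

So (5.1) forces $\dot p_1=1$ a.e., whereas (1.2) forces $p(0)=p(1)=0$. No arc satisfies both. The conclusions of Theorem 3.3 hold with $p=0$.
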